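\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{rem}{\sc Remark}[section]
\newenvironment{remark}{\begin{rem}\rm}{\end{rem}}
\newtheorem{exa}{\sc Example}[section]
\newenvironment{example}{\begin{exa}\rm}{\end{exa}}
\def\E{\mathrm E}
\def\P{\mathrm P}
\def\d{\mathrm d}
\def\e{\mathrm e}
\def\i{\mathrm i}
\def\veps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\def\convd{\stackrel{d}{\longrightarrow}}
\def\qed{\hfill$\Box$\medskip}

\title{A necessary and sufficient condition for asymptotic normality of the mixture density estimator\\ in a disaggregation scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
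The paper studies the Gegenbauer series estimator of the mixture density of an aggregated random coefficient AR(1) process. Celov, Leipus and Philippe (2010) obtained its asymptotic normality for a semiparametric class of densities and truncation levels $K_n=[\gamma\log n]$ with $\gamma$ small enough. We prove that, for every mixing distribution, the estimator is asymptotically normal if and only if $(\sqrt2\,n-K_n)/\sqrt n\to+\infty$. We find the exact asymptotic variance, a Berry--Esseen bound, and the exact order of the normal approximation error for symmetric intervals. As an application, we construct confidence intervals for the density itself, whose length is of the order of the minimax estimation error.
\end{abstract}

\section{Introduction}

Many observed time series are sums over a large population of units which follow simple, but different, dynamics. The basic model is that of Granger (1980), where each unit is an AR(1) process with its own random coefficient. The normalized sum has a Gaussian limit, and this limit has long memory when enough coefficients lie near one. The \emph{disaggregation problem} asks for the density of the coefficient, called the mixture density, when only the sum is observed.

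Leipus et al.\ (2006) estimated this density by a Gegenbauer series truncated at a level $K_n$, and proved consistency. Philippe et al.\ (2014) extended the consistency result to infinitely divisible aggregates. The area is surveyed in Leipus et al.\ (2014). The work closest to ours is Celov et al.\ (2010), which contains, to our knowledge, the only limit law for the estimator. It requires a power behaviour of the density at one, a square integrability condition, and regularly decaying moving average coefficients. It also restricts both tuning parameters in terms of the unknown memory parameter. The estimator is centred at its mean and divided by a standard deviation which is not identified, so the result does not yield a confidence interval for the density.

General normal approximation results for quadratic forms have since become much more precise. Nourdin and Peccati (2015) expressed the optimal total variation rate in a Wiener chaos through the third and fourth cumulants. Es-Sebaiy and Alazemi (2023) gave Kolmogorov bounds for ratios of Gaussian functionals. Ben Hariz et al.\ (2026) obtained Wasserstein bounds for integrated periodograms with a fixed weight under long memory. These results do not settle our problem. Here the weight changes with $n$, oscillates and grows exponentially in $K_n$, and the main task is to find the size of the cumulants.

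The objective of the present paper is to determine exactly when the estimator is \emph{asymptotically normal}. It turns out that the answer depends on the truncation level alone. The reason is that the weight concentrates at the frequencies $\pm\pi/2$, where the spectral density of every aggregated process is smooth and positive. In the time domain, it concentrates on about $\sqrt{K_n}$ lags around $K_n/\sqrt2$. Normality is lost only when these lags reach the length of the sample.

Section~\ref{s:2} recalls the model and states the main result. Section~\ref{s:3} represents the estimator through a differenced process. The main theorem is proved in Section~\ref{s:4}, and Section~\ref{s:5} applies it to confidence intervals. The auxiliary results are proved in two appendices.

\section{Preliminaries and the main result}\label{s:2}

Let $Y^{(j)}$, $j\ge1$, be independent copies of the stationary process $Y_t=aY_{t-1}+\veps_t$. Here the $\veps_t$ are i.i.d.\ with mean zero and variance $\sigma_\veps^2\in(0,\infty)$, and $a$ is independent of them, with a law $\mu$ on $(-1,1)$ such that
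\begin{equation}\label{mix}
\E(1-a^2)^{-1}<\infty .
\end{equation}
The limit of $N^{-1/2}\sum_{j\le N}Y^{(j)}$ is the \emph{aggregated process} (Oppenheim and Viano, 2004). It is the centred stationary Gaussian process $\{X_t\}$ with covariance and spectral density
\begin{equation}\label{cov}
\sigma(k)=\sigma_\veps^2\int\frac{y^{|k|}}{1-y^2}\,\mu(\d y),\qquad
f(\lambda)=\frac{\sigma_\veps^2}{2\pi}\int\frac{\mu(\d y)}{|1-y\e^{\i\lambda}|^2}.
\end{equation}
Condition (\ref{mix}) only says that $X_t$ has finite variance. If $\mu$ has a density $\varphi$, it is called the \emph{mixture density}.

Fix $\alpha>-1$. Let $G_k(z)=\sum_jg_{k,j}z^j$ be the Gegenbauer polynomials, orthonormal for the weight $(1-y^2)^\alpha$ on $(-1,1)$. Put $\hat\sigma_n(j)=n^{-1}\sum_{t=1}^{n-j}X_tX_{t+j}$, which is zero for $j\ge n$. For $x\in(-1,1)$ and $K=K_n$, define the polynomials
\[
p(z)=(1-x^2)^\alpha\sum_{k=0}^KG_k(x)G_k(z)=\sum_jp_jz^j,\qquad
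b(z)=(1-z^2)p(z)=\sum_jb_jz^j .
\]
The estimator of Leipus et al.\ (2006), in the version of Celov et al.\ (2010) for unknown $\sigma_\veps^2$, is
\begin{equation}\label{est}
\hat\varphi_n(x)=\frac{\sum_jp_j(\hat\sigma_n(j)-\hat\sigma_n(j+2))}{\hat\sigma_n(0)-\hat\sigma_n(2)}
=\frac{\sum_jb_j\hat\sigma_n(j)}{\hat\sigma_n(0)-\hat\sigma_n(2)} .
\end{equation}
Let $\Phi$ be the standard normal distribution function, and write
\[
\rho=1+\sqrt2,\qquad
U_n=\frac{\hat\varphi_n(x)-\E\hat\varphi_n(x)}{\sqrt{\Var\hat\varphi_n(x)}},\qquad
M=M_n=\max\Big\{1,\frac{n-K/\sqrt2}{\sqrt K}\Big\}.
\]

Theorem 2.1 of Celov et al.\ (2010) states that $U_n\convd{\rm N}(0,1)$ under the following conditions.
\begin{itemize}
\item $\varphi(y)=(1-y)^{1-2d}\psi(y)$, where $0<d<1/2$ and $\psi$ is continuous and nonzero at $1$. Moreover, $\int\varphi^2(y)(1-y^2)^{-\alpha}\d y<\infty$ and $\varphi(x)\ne0$.
\item The moving average coefficients of $\{X_t\}$ satisfy $\psi_j\sim cj^{d-1}$ and $\psi_j-\psi_{j+1}=O(j^{d-2})$.
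\item $-1/2<\alpha<5/2-4d$, and $K_n=[\gamma\log n]$ with $0<2\gamma\log\rho<1-\max\{\alpha+4d-3/2,0\}$.
\end{itemize}
None of these conditions is assumed below. Unless stated otherwise, the positive constants $c,C,n_0,K_0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\alpha$, $x$ and an upper bound for the expectation (\ref{mix}). They may change from line to line.

\begin{theorem}\label{main}
Let $\mu$ satisfy (\ref{mix}), let $\alpha>-1$ and $x\in(-1,1)$, and let $K_n\ge2$ be any sequence of integers.

\smallskip\noindent
(i) $U_n\convd{\rm N}(0,1)$ if and only if
\begin{equation}\label{iff}
(\sqrt2\,n-K_n)/\sqrt n\to+\infty .
\end{equation}

\noindent
(ii) For $n\ge n_0$,
\begin{equation}\label{be1}
\sup_t|\P(U_n\le t)-\Phi(t)|\le C\Big(\frac1{M_n}+\frac{\e^{-cK_n}}{\sqrt n}\Big).
\end{equation}
If also $K_n\ge K_0$, then
\begin{equation}\label{be2}
\frac c{M_n}\le\sup_{t\ge0}\big|\P(|U_n|\le t)-(2\Phi(t)-1)\big|\le\frac C{M_n}.
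\end{equation}

\noindent
(iii) Let $m=\E(1+a^2)^{-1}$. If $K=K_n\to\infty$ and (\ref{iff}) holds, then
\begin{gather}
\Var\hat\varphi_n(x)\sim m^2\,\frac{n-K/\sqrt2}{n^2}\sum_jb_j^2,\label{var}\\
\sum_jb_j^2\sim\frac{\rho^{2\alpha+1}(1-x^2)^{2\alpha}}{2^{\alpha+3/4}\pi^{3/2}(1+x^2)}
\big(\rho^2G_K^2(x)+G_{K+1}^2(x)\big)\frac{\rho^{2K}}{\sqrt K}\asymp\frac{\rho^{2K}}{\sqrt K}.\label{bsum}
\end{gather}
\end{theorem}

The proof occupies Section~\ref{s:4} and the appendices.

\begin{remark}
Let $K_n=[\gamma\log n]$ with any $\gamma>0$. The bound (\ref{be1}) is then $O(n^{-1/2-\delta})$ for some $\delta>0$, and the error (\ref{be2}) has exact order $\sqrt{\log n}/n$. If $K_n\ge C\log n$ with $C$ large, the two bounds show that the Kolmogorov distance has exact order $1/M_n$. For smaller $K_n$ we do not claim that the second term of (\ref{be1}) is sharp.
\end{remark}

\begin{remark}
The simulations of Celov et al.\ (2010) suggested a variance of order $1/n$. By (iii), this order cannot persist when $K_n\to\infty$. For $K_n=[\gamma\log n]$ the order is $n^{2\gamma\log\rho-1}/\sqrt{\log n}$. Among levels $K_n=o(n)$, the variance tends to zero exactly when $\rho^{2K_n}=o(n\sqrt{K_n})$. Thus it is the variance, and not the normal approximation, that limits the choice of $K_n$ in practice.
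\end{remark}

\begin{example}
The FARIMA$(0,d,0)$ process, $0<d<1/2$, has a mixture density proportional to $y^{d-1}(1-y)^{1-2d}(1+y)$ on $(0,1)$. This density is not square integrable, so the earlier theorem excludes it (Celov et al., 2010, Remark 2.2). Theorem~\ref{main} applies at every $x\in(-1,1)$, with
\[
m=\frac{2\pi f(\pi/2)}{\sigma(0)-\sigma(2)}=\frac{\Gamma(1-d)\Gamma(3-d)}{2^{1+d}\,\Gamma(2-2d)} .
\]
\end{example}

\section{Differenced representation of the aggregated process}\label{s:3}

The estimator is scale invariant, so from now on $\sigma^2_\veps=1$. Differences of sample covariances are known to be asymptotically normal even under strong long memory (Hosking, 1996). In this section we put the underlying cancellation in a form which is uniform in the number of lags.

Write $\hat u(k)=(2\pi)^{-1}\int_{-\pi}^\pi u(\lambda)\e^{-\i k\lambda}\d\lambda$ and $T_n(u)=(\hat u(s-t))_{s,t=1}^n$, and abbreviate $T=T_{n+2}$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_r$ is the $\ell^r$ norm of the singular values. Put
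\[
F=2\pi f,\qquad g(\lambda)=2F(\lambda)\sin^2\lambda .
\]
Since $\sin^2\lambda\le|1-y\e^{\i\lambda}|^2\le4$, we have $F\ge1/4$ and $0\le g\le2$. Also, $F$ is continuous on $(0,\pi)$ and $F(\pi/2)=m$. The vector $X=(X_1,\dots,X_n)'$ has covariance matrix $\Sigma=T_n(F)\ge I/4$.

Define $V=DX\in\mathbf R^{n+2}$, where $D$ is an $(n+2)\times n$ matrix, by
\[
\sum_{t=1}^{n+2}V_tz^t=2^{-1/2}(1-z^2)\sum_{t=1}^nX_tz^t ,
\]
and let $S=D\Sigma D'$ be its covariance matrix. For every bounded even real function $u$ we have $D'T(u)D=T_n(2u\sin^2\lambda)$.

\begin{proposition}\label{p:toep}
We have $\|S\|\le C$, $\sum_k|\hat g(k)|\le C$ and $\sum_k|k|\hat g(k)^2\le C$. Moreover, for every bounded $u$,
\begin{equation}\label{toep}
\|T(u)S-T(ug)\|_1\le C\|u\|_\infty .
\end{equation}
\end{proposition}

\noindent{\sc Proof.}
The vector $(2^{-1/2}(X_t-X_{t-2}))_{t=1}^{n+2}$ has covariance matrix $T(g)$. It differs from $V$ in four coordinates, by variables of variance $\sigma(0)/2$. Hence $\|S\|\le4+4\sigma(0)$. The matrix $S-T(g)$ has rank at most $8$, so $\|S-T(g)\|_1\le C$.

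By (\ref{cov}), for $k\ge2$,
\[
\hat g(k)=\sigma(k)-\tfrac12\big(\sigma(k-2)+\sigma(k+2)\big)=-\tfrac12\int y^{k-2}(1-y^2)\mu(\d y).
\]
This gives $\sum|\hat g(k)|\le C$. Consider the Hankel matrix $\mathcal H=(\hat g(1+i+j))_{i,j\ge0}$. Its first row has norm at most $2$. The remaining rows form the matrix $-\frac12\int(1-y^2)(y^{i+j})_{i,j\ge0}\,\mu(\d y)$, in which the integrand is a rank one orthogonal projection. Therefore $\|\mathcal H\|_1\le5/2$, and $\sum_{k\ge1}k\hat g(k)^2=\|\mathcal H\|_2^2\le C$.

We finish with the product formula for Toeplitz matrices (Widom, 1976). Let $L(u)=(\hat u(s-t))_{s,t\in\mathbf Z}$, and let $\Pi$ be the projection on the coordinates $1,\dots,n+2$. Then
\[
T(ug)-T(u)T(g)=\Pi L(u)(I-\Pi)L(g)\Pi .
\]
Up to the order of rows and columns, $(I-\Pi)L(g)\Pi$ consists of two submatrices of $\mathcal H$. So the right side has trace norm at most $5\|u\|_\infty$, and (\ref{toep}) follows.\qed

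Now put
\begin{equation}\label{hdef}
h(\lambda)=\sum_jp_j\frac{\sin(j+1)\lambda}{\sin\lambda},\qquad
\eta(\lambda)=2h(\lambda)\sin^2\lambda=\sum_jb_j\cos j\lambda .
\end{equation}
Let $A=T_n(\eta)=D'T(h)D$ and $A_0=T_n(2\sin^2\lambda)=D'D$. Multiplied by $n$, the numerator and the denominator of (\ref{est}) are $X'AX$ and $X'A_0X$. Thus
\begin{equation}\label{ratio}
\hat\varphi_n(x)=\frac{\xi'B\xi}{\xi'B_0\xi},\qquad B=\Sigma^{1/2}A\Sigma^{1/2},\quad B_0=\Sigma^{1/2}A_0\Sigma^{1/2},
\end{equation}
where $\xi$ is standard normal in $\mathbf R^n$. We have
\begin{equation}\label{B0}
B_0\ge0,\qquad\|B_0\|\le C,\qquad\tr B_0\ge n,
\end{equation}
because $\|B_0\|=\|S\|$ and $\tr B_0=n+2\sigma(2)$. Also $\|B\|_r\le\|S\|\,\|T(h)\|_r$ and $\|B\|\le C\|h\|_\infty$. Finally, $\tr B^j=\tr(T(h)S)^j$ and $\tr BB_0=\tr T(h)S^2$. So (\ref{toep}) gives, for $j=1,2,3$,
\begin{equation}\label{traces}
\tr B^j=\tr T(hg)^j+O(\|h\|_\infty^j),\qquad\tr BB_0=\tr T(hg^2)+O(\|h\|_\infty).
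\end{equation}

\section{Proof of main result}\label{s:4}

We use an Edgeworth expansion for the ratio (\ref{ratio}). Put
\[
\theta=\frac{\tr B}{\tr B_0},\qquad\tilde B=B-\theta B_0,\qquad v^2=2\|\tilde B\|_2^2,\qquad
s_n=\frac v{\tr B_0},\qquad Z=\frac{\xi'\tilde B\xi}v,
\]
\[
\kappa=\frac{2\tr\tilde BB_0}{v\tr B_0},\qquad\kappa_3=\frac{8\tr\tilde B^3}{v^3},\qquad\beta=\frac{\tr\tilde B^4}{v^4}.
\]
The first four cumulants of $Z$ are $0,1,\kappa_3,48\beta$. Elementary inequalities for the eigenvalues give
\begin{equation}\label{elem}
1/(4n)\le\beta\le1/4,\qquad\kappa_3^2\le32\beta .
\end{equation}
It is well known that the fourth cumulant governs the normality of $Z$; see Nualart and Peccati (2005) for general chaoses. The next statement is proved in Appendix A by classical Fourier methods.

\begin{proposition}\label{p:edge}
Let $B,B_0$ in (\ref{ratio}) be any symmetric matrices satisfying (\ref{B0}) and $\tilde B\ne0$. For $n\ge n_0$,
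\begin{equation}\label{mom}
\E\hat\varphi_n(x)=\theta+O(s_n/\sqrt n),\quad\Var\hat\varphi_n(x)=s_n^2(1+O(1/n)),\quad\E(U_n-Z)^2=O(1/n).
\end{equation}
If $\beta\le\beta_0$, a small absolute constant, then uniformly in $t$,
\begin{equation}\label{edge}
\P(U_n\le t)=\Phi(t)+\Phi'(t)\Big\{\Big(\kappa-\frac{\kappa_3}6\Big)(t^2-1)-2\beta(t^3-3t)\Big\}+O(R),
\end{equation}
where $R=\kappa_3^2+\beta^{5/4}+\sqrt{\beta/n}$. The constants depend only on $C$ in (\ref{B0}).
\end{proposition}

\noindent{\sc Proof of Theorem~\ref{main}.}
We combine Proposition~\ref{p:edge} with Lemmas~\ref{l:beta}--\ref{l:var} below.

We begin with the upper bounds in (ii). By Lemma~\ref{l:beta}, $\beta\asymp1/M$. If $\beta>\beta_0$ or $K>\sqrt2\,n$, then $M$ is bounded and there is nothing to prove. Otherwise (\ref{edge}) applies, and $R=O(\beta)$ by (\ref{elem}). Lemma~\ref{l:odd} now gives (\ref{be1}). Since $\Phi'(t)(t^2-1)$ is even, we also obtain
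\begin{equation}\label{sym}
\P(|U_n|\le t)-(2\Phi(t)-1)=-4\beta(t^3-3t)\Phi'(t)+O(R).
\end{equation}
This proves the upper bound in (\ref{be2}).

Suppose that the lower bound fails for every choice of $c,n_0,K_0$. Then there is a sequence of triples $(n,K,\mu)$, with $n,K\to\infty$ and (\ref{mix}) bounded, along which the supremum in (\ref{be2}) is $o(1/M)$. We may assume that either $M\to\infty$ or $M$ is bounded.

In the first case, $1/n\le1/(M\sqrt K)=o(\beta)$, and $\kappa_3^2\le C(M^{-3}+1/n)$ by Lemma~\ref{l:odd}. So $R=o(\beta)$. At $t=1$ the right side of (\ref{sym}) is then $(8\Phi'(1)+o(1))\beta$, a contradiction.

In the second case, $|Z|\convd|{\rm N}(0,1)|$ by (\ref{mom}). Each moment of a standardized Gaussian quadratic form is bounded by an absolute constant. Hence $3+48\beta=\E Z^4\to3$, which contradicts $\beta\ge c/M$. This proves (ii).

Condition (\ref{iff}) is equivalent to $M_n\to\infty$, as one sees by considering the ranges $K\le n$, $n<K\le\sqrt2\,n$ and $K>\sqrt2\,n$. So it is sufficient by (\ref{be1}). If $M_n$ is bounded along a subsequence, then $K_n\to\infty$ along it, and (\ref{be2}) excludes convergence to ${\rm N}(0,1)$. This proves (i).

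Part (iii) follows from (\ref{mom}), Lemma~\ref{l:var} and $\tr B_0\sim n$.\qed

The first lemma shows that $M$ is the effective number of degrees of freedom of the estimator. The second shows that the oscillation of $h$ almost cancels the skewness.

\begin{lemma}\label{l:beta}
For $n\ge n_0$ and all $K\ge2$, we have $\tilde B\ne0$ and $\beta\asymp1/M$. If $K\le\sqrt2\,n$, then $v^2\asymp M\rho^{2K}$.
\end{lemma}

\begin{lemma}\label{l:odd}
For $n\ge n_0$ and $2\le K\le\sqrt2\,n$,
\[
|\theta|\le C\rho^K(n^{-1}+\e^{-cK}),\qquad|\kappa|+|\kappa_3|\le C(M^{-3/2}+n^{-1/2}\e^{-cK}).
\]
\end{lemma}

\begin{lemma}\label{l:var}
If $K\to\infty$ and $M\to\infty$, then (\ref{bsum}) holds and $v^2\sim m^2(n-K/\sqrt2)\sum_jb_j^2$.
\end{lemma}

The three lemmas are proved in Appendix B.

\section{Confidence intervals}\label{s:5}

The only unknown quantity in (\ref{var}) is $m=2\pi f(\pi/2)/\sigma_\veps^2$. Let $I_n(\lambda)=(2\pi n)^{-1}|\sum_{t=1}^nX_t\e^{\i t\lambda}|^2$ be the periodogram, and define
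\[
\hat m_n=\frac{2\pi\int_{-\pi}^\pi I_n(\lambda)\sin^{2K}\lambda\,\d\lambda}{(\hat\sigma_n(0)-\hat\sigma_n(2))\int_{-\pi}^\pi\sin^{2K}\lambda\,\d\lambda},\qquad
\hat s_n=\hat m_n\Big(\frac1n\sum_jb_j^2\Big)^{1/2}.
\]
Put $\zeta_k=\int G_k\,\d\mu$, and let $\varphi_K(x)=\int p\,\d\mu=(1-x^2)^\alpha\sum_{k\le K}\zeta_kG_k(x)$ be the truncated expansion.

\begin{proposition}\label{p:stud}
If $K_n\to\infty$ and $K_n=o(n)$, then $\hat s_n/s_n\to1$ in probability and
$(\hat\varphi_n(x)-\varphi_{K}(x))/\hat s_n\convd{\rm N}(0,1)$.
\end{proposition}

\noindent{\sc Proof.}
Let $u(\lambda)=\pi\sin^{2K-2}\lambda/\int_{-\pi}^\pi\sin^{2K}$. Then $\|u\|_\infty\le C\sqrt K$ and $\hat m_n=V'T(u)V/V'V$. By Proposition~\ref{p:toep}, $n^{-1}V'T(u)V$ has variance $O(K/n)$ and mean
\[
\frac{n+2}n\,\frac{\int F\sin^{2K}}{\int\sin^{2K}}+O(\sqrt K/n)\to F(\pi/2)=m .
\]
The limit uses the continuity of $F$ at $\pm\pi/2$ and the bound $F\sin^2\lambda\le1$. Since $V'V/n\to1$ in probability, $\hat m_n$ is consistent. Lemma~\ref{l:var} gives the first claim.

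For $K+2\le n$, (\ref{cov}) yields
\[
\tr B=\sum_j(n-j)b_j\sigma(j)=n\varphi_K(x)-\int\frac{yb'(y)}{1-y^2}\,\mu(\d y).
\]
By Lemma~\ref{l:growth} in Appendix B, $|p|+|p'|\le C\rho^{K/2}$ on $[-1,1]$. Hence $\theta-\varphi_K(x)=O(\rho^{K/2}/n)$. Lemma~\ref{l:beta} and (\ref{mom}) now give
\begin{equation}\label{bias}
s_n^2\asymp\frac{\rho^{2K}}{n\sqrt K},\qquad\E\hat\varphi_n(x)-\varphi_K(x)=O(s_n/\sqrt n).
\end{equation}
The second claim follows from Theorem~\ref{main}(i).\qed

Thus we may centre at $\varphi(x)$ exactly when $\varphi_K(x)-\varphi(x)=o(s_n)$. In the range of Celov et al.\ (2010), $s_n$ is bounded by a negative power of $n$, so the truncation error would have to be exponentially small in $K_n$. For classes of finite smoothness, the appropriate level lies just outside that range.

For $\nu>1/2$, let $\mathcal S(\nu,L)$ be the class of mixture densities $\varphi(y)=(1-y^2)^\alpha\sum_k\zeta_kG_k(y)$ such that
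\[
\sum_k(1+k)^{2\nu}\zeta_k^2\le L^2,\qquad\int_{-1}^1\frac{\varphi(y)}{1-y^2}\,\d y\le L .
\]
The series for $\varphi$ converges locally uniformly in $(-1,1)$, by (\ref{inside}) below. In the rest of this section, constants may also depend on $\nu$ and $L$.

\begin{theorem}\label{t:ci}
Let
\[
K_n=\Big[\frac{\log n-(2\nu-3/2)\log\log n}{2\log\rho}\Big].
\]

\noindent
(i) For every $\varphi\in\mathcal S(\nu,L)$, we have $s_n\asymp(\log n)^{1/2-\nu}$ and
\[
\frac{\hat\varphi_n(x)-\varphi(x)}{\hat s_n}\convd{\rm N}(0,1).
\]
Moreover, $\sup_{\mathcal S(\nu,L)}\E(\hat\varphi_n(x)-\varphi(x))^2\le C(\log n)^{1-2\nu}$ for $n\ge n_0$.

\smallskip\noindent
(ii) If $L$ is large enough, then
\[
\liminf_{n\to\infty}\ \inf_{\tilde\varphi_n}\ \sup_{\varphi\in\mathcal S(\nu,L)}
\P\big(|\tilde\varphi_n-\varphi(x)|\ge c(\log n)^{1/2-\nu}\big)\ge\tfrac12,
\]
where the infimum is over all estimators based on $X_1,\dots,X_n$.
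\end{theorem}

Hence the interval $\hat\varphi_n(x)\pm t\hat s_n$ has asymptotic coverage $2\Phi(t)-1$ for each fixed $\varphi$ in the class, and its length is of the order of the minimax error. Logarithmic minimax rates are familiar from supersmooth deconvolution (Fan, 1991). For minimax results on polynomial estimators in i.i.d.\ mixtures, see Roueff and Ryd\'en (2005). Part (ii) uses the standard two-point method (Tsybakov, 2009, Ch.~2).

\medskip\noindent{\sc Proof.}
($i$) The order of $s_n$ follows from (\ref{bias}). Since $G_k(x)$ is bounded in $k$, the Cauchy--Schwarz inequality gives
\[
|\varphi_K(x)-\varphi(x)|\le CK^{1/2-\nu}\Big(\sum_{k>K}k^{2\nu}\zeta_k^2\Big)^{1/2}.
\]
This is $o(s_n)$ for each $\varphi$, and $O(s_n)$ uniformly over the class. Apply Proposition~\ref{p:stud}, (\ref{mom}) and (\ref{bias}).

($ii$) Choose $\delta>0$ with $|x|+2\delta<1$. Let $\varphi^{(0)}$ be a smooth density with compact support in $(-1,1)$, positive on $[x-2\delta,x+2\delta]$. Let $\chi\ge0$ be smooth, supported in this interval, and equal to $1$ on $[x-\delta,x+\delta]$. For $N=[\Lambda\log n]$, with $\Lambda$ to be chosen, put
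\[
k_N(y)=\e^{-N(y-x)^2}\int_1^2\cos(N\tau(y-x))\,\d\tau .
\]
Let $Q(y)$ be either $1$ or $(1-2y\cos\lambda+y^2)^{-1}$. We claim that, uniformly in $\lambda$,
\begin{equation}\label{small}
\int\chi k_NQ\,\d y=O(\e^{-cN}).
\end{equation}
The part $|y-x|>\delta$ is $O(\e^{-N\delta^2})$. In the remaining part, write the cosine as the real part of $\e^{\i N\tau(y-x)}$. Move the path to the other three sides of the rectangle of height $\delta$ above $[x-\delta,x+\delta]$. This rectangle lies inside the unit disc, so $Q$ is analytic and uniformly bounded on it. The exponential factor is at most $\e^{-N\delta^2}$ on the vertical sides and at most $\e^{N(\delta^2-\delta)}$ on the top. This proves (\ref{small}).

For a small constant $\epsilon>0$, set
\[
\varphi^{(1)}=\varphi^{(0)}+\epsilon N^{1/2-\nu}\chi\,(k_N-t_N),\qquad t_N=\frac{\int\chi k_N}{\int\chi}=O(\e^{-cN}).
\]
For large $n$ this is a probability density. By Plancherel's theorem and Leibniz's rule, the $j$th derivative of $(1-y^2)^{-\alpha}\chi\,(k_N-t_N)$ has $L^2$ norm $O(N^{j-1/2})$. Let $z_k$ be the Gegenbauer coefficients of this compactly supported function. The operator $-(1-y^2)\partial^2+(2\alpha+2)y\partial$ is symmetric for the Gegenbauer weight and has eigenvalue $k(k+2\alpha+1)$ on $G_k$. Applying it $j$ times gives $\sum(1+k)^{4j}z_k^2=O(N^{4j-1})$ for each $j\ge0$. H\"older's inequality then yields $\sum(1+k)^{2\nu}z_k^2=O(N^{2\nu-1})$. The same operator shows that the coefficients of $\varphi^{(0)}$ decay faster than any power. So both densities belong to $\mathcal S(\nu,L)$ when $L$ and $n$ are large.

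By (\ref{small}), for $\Lambda$ large the corresponding functions $F$ differ by at most $1/n$. Since $F\ge1/4$, the eigenvalues $e_i$ of $(\Sigma^{(0)})^{-1}\Sigma^{(1)}$ are $1+O(1/n)$. The Kullback--Leibler divergence between the two laws of $X$ is $\frac12\sum(e_i-1-\log e_i)=O(1/n)$. Their total variation distance therefore tends to zero. On the other hand, $\varphi^{(1)}(x)-\varphi^{(0)}(x)\sim\epsilon N^{1/2-\nu}$. Under one of the two laws, any estimator errs by at least half this difference with probability at least $1/2-o(1)$.\qed

\section{Appendix A. Proof of Proposition~\ref{p:edge}}

We first prove a nonuniform expansion for a single quadratic form.

\begin{lemma}\label{l:edge}
Let $Z=\sum\lambda_i(\xi_i^2-1)$ with $2\sum\lambda_i^2=1$, and put $\kappa_3=8\sum\lambda_i^3$, $\beta=\sum\lambda_i^4$. There are absolute constants $\beta_0,C$ such that, for $\beta\le2\beta_0$ and all $t$,
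\[
\Big|\P(Z\le t)-\Phi(t)+\Phi'(t)\Big\{\frac{\kappa_3}6(t^2-1)+2\beta(t^3-3t)\Big\}\Big|\le C\e^{-|t|}(\kappa_3^2+\beta^{5/4}).
\]
\end{lemma}

\noindent{\sc Proof.}
Replacing $Z$ by $-Z$, we may assume $t\ge0$. Take $\beta_0$ so small that $\max|\lambda_i|\le\beta^{1/4}\le1/8$. Let $z=1+\i\tau$. Laplace inversion gives $\P(Z>t)=(2\pi)^{-1}\int\e^{-zt}\,\E\e^{zZ}z^{-1}\d\tau$. Also, $(2\pi)^{-1}\int\e^{-zt+z^2/2}z^j\d\tau$ equals $1-\Phi(t)$, $(t^2-1)\Phi'(t)$ and $(t^3-3t)\Phi'(t)$ for $j=-1,2,3$ respectively. So it suffices to show that
\begin{equation}\label{four}
\int\Big|\E\e^{zZ}-\e^{z^2/2}\Big(1+\frac{\kappa_3}6z^3+2\beta z^4\Big)\Big|\d\tau\le C(\kappa_3^2+\beta^{5/4}).
\end{equation}
For $|z|\le\epsilon\beta^{-1/4}$, with $\epsilon$ small and absolute, we have $\E\e^{zZ}=\e^{z^2/2+r(z)}$, where
\[
r(z)=\sum_{j\ge3}\frac{2^{j-1}z^j}j\sum_i\lambda_i^j=\frac{\kappa_3}6z^3+2\beta z^4+O(\beta^{5/4}|z|^5),\qquad|r(z)|\le|z|^2/4 .
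\]
Since $|\e^r-1-r|\le|r|^2\e^{|r|}$, the integrand in (\ref{four}) is at most $C(\kappa_3^2+\beta^{5/4})|z|^8\e^{-\tau^2/4}$ in this range.

For all $\tau$, concavity gives $\log(1+\tau^2\lambda_i^2)\ge64\lambda_i^2\log(1+\tau^2/64)$. Therefore
\[
|\E\e^{zZ}|=\E\e^Z\prod_i\Big(1+\frac{4\tau^2\lambda_i^2}{(1-2\lambda_i)^2}\Big)^{-1/4}\le C(1+\tau^2/64)^{-8}.
\]
So the range $|z|>\epsilon\beta^{-1/4}$ contributes $O(\beta^{15/4})$ to (\ref{four}).\qed

\noindent{\sc Proof of Proposition~\ref{p:edge}.}
Put $\Delta=\xi'B_0\xi/\tr B_0-1$ and $Y=Z/(1+\Delta)$. Then $\hat\varphi_n(x)=\theta+s_nY$. By (\ref{B0}), $\Delta=O(n^{-1/2})$ in every $L^r$. In particular $\kappa=\E Z\Delta=O(n^{-1/2})$.

At least $cn$ eigenvalues of $B_0$ exceed $1/2$. Thus $1+\Delta$ is bounded below by $c/n$ times a chi-square variable with at least $cn$ degrees of freedom. Each fixed negative moment of $1+\Delta$ is therefore bounded for large $n$. Moreover, $\E Z^2\Delta=8\tr(\tilde B^2B_0)/(v^2\tr B_0)=O(1/n)$. Expanding $(1+\Delta)^{-1}$ and $(1+\Delta)^{-2}$ to first order and using H\"older's inequality, we get
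\[
\E Y=-\kappa+O(1/n),\qquad\Var Y=1+O(1/n),\qquad\E(Y-Z)^2=O(1/n).
\]
This proves (\ref{mom}).

Let $|t|\le n^{1/8}$ and write $\bar t=1+|t|$. The event $U_n\le t$ is the event $Y\le y$, with $y=t-\kappa+O(\bar t/n)$. By the usual device for ratios (see Gurland, 1948), we rewrite it as $Z-y\Delta\le y$. The variable $Z-y\Delta$ is a centred quadratic form with matrix $B_y=\tilde B/v-yB_0/\tr B_0$. Its variance is
\[
\sigma_y^2=1-2y\kappa+y^2\E\Delta^2=1-2t\kappa+O(\bar t^{\,2}/n).
\]
Hence $t^*:=y/\sigma_y=t+\kappa(t^2-1)+O(\bar t^{\,3}/n)$, and $|t^*-t|\le1$ for large $n$.

Expanding the cube and using (\ref{B0}) gives $8\tr B_y^3=\kappa_3+O(\bar t^{\,3}/n)$. By the triangle inequality and (\ref{elem}),
\[
\|B_y\|_4=\beta^{1/4}+O(\bar tn^{-3/4})=\beta^{1/4}(1+O(\bar t/\sqrt n)).
\]
Using (\ref{elem}) again, we see that the parameters of $(Z-y\Delta)/\sigma_y$ in Lemma~\ref{l:edge} are
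\[
\kappa_3^*=\kappa_3+O(\bar t^{\,3}\sqrt{\beta/n}),\qquad\beta^*=\beta(1+O(\bar t/\sqrt n)).
\]
Apply that lemma at the point $t^*$ and expand about $t$. We have $\Phi(t^*)=\Phi(t)+\kappa(t^2-1)\Phi'(t)+O(1/n)$. Replacing $t^*,\kappa_3^*,\beta^*$ by $t,\kappa_3,\beta$ in the correction term costs $O(\sqrt{\beta/n})$, and the remainder is $O(R)$. In each step the powers of $\bar t$ are absorbed by the Gaussian factor or by $\e^{-|t^*|}$. This proves (\ref{edge}) for $|t|\le n^{1/8}$.

At $\pm n^{1/8}$, both tails of $U_n$ are therefore $O(R)$. By monotonicity, (\ref{edge}) holds for the remaining $t$ as well.\qed

\section{Appendix B. Proofs of Lemmas~\ref{l:beta}--\ref{l:var}}

We use three classical facts, stated here for the orthonormal polynomials; see Szeg\H o (1975), formula (4.7.31) and Theorems 8.21.7 and 8.21.8. First, $g_{k,j}=0$ unless $k-j$ is even and nonnegative. In that case, for $k\ge1$,
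\begin{equation}\label{coef}
g_{k,j}=(-1)^{(k-j)/2}\Big(\frac{4^\alpha(k+\alpha+\frac12)\,k!}{\pi\Gamma(k+2\alpha+1)}\Big)^{1/2}
\frac{2^j\,\Gamma(\frac{k+j}2+\alpha+\frac12)}{(\frac{k-j}2)!\,j!}.
\end{equation}
Second, let $\omega(z)=z+\sqrt{z^2-1}$, with $|\omega|\ge1$. Locally uniformly outside $[-1,1]$,
\begin{equation}\label{outside}
G_k(z)=2^\alpha\pi^{-1/2}\omega^k(1-\omega^{-2})^{-\alpha-1/2}(1+o(1)).
\end{equation}
Third, locally uniformly in $\vartheta\in(0,\pi)$,
\begin{equation}\label{inside}
G_k(\cos\vartheta)=\sqrt{2/\pi}\,(\sin\vartheta)^{-\alpha-1/2}\cos\big((k+\alpha+\tfrac12)\vartheta-(2\alpha+1)\tfrac\pi4\big)+o(1).
\end{equation}
Consecutive orthogonal polynomials have no common zero, so (\ref{inside}) gives $G_k^2(x)+G_{k+1}^2(x)\asymp1$. By the Christoffel--Darboux formula,
\begin{equation}\label{cd}
q(z):=(z-x)p(z)=\tau_K\{G_K(x)G_{K+1}(z)-G_{K+1}(x)G_K(z)\},
\end{equation}
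where $\tau_K=(1-x^2)^\alpha g_{K,K}/g_{K+1,K+1}\to(1-x^2)^\alpha/2$.

Put $\Psi(t)=\log|\omega(\i\e^t)|=\log(\e^t+\sqrt{1+\e^{2t}})$. Then
\[
\Psi(0)=\log\rho,\qquad\Psi'(0)=2^{-1/2},\qquad\Psi''(0)=2^{-3/2},\qquad0<\Psi''\le1 .
\]

\begin{lemma}\label{l:growth}
We have $|p|+|p'|\le C\rho^{K/2}$ on $[-1,1]$, and
\begin{equation}\label{freq}
|p(\e^{\i\lambda})|+|h(\lambda)|\le C\rho^K\e^{-cK\cos^2\lambda}.
\end{equation}
For $l\ge0$ and $t$ in a bounded interval, on which $C$ may depend,
\begin{equation}\label{cauchy}
|\hat h(l)|\le CK^{-1/2}\e^{K\Psi(t)-lt}.
\end{equation}
In particular, for all integers $l$,
\begin{equation}\label{lag}
|\hat h(l)|\le CK^{-1/2}\rho^K\exp\{-(|l|-K/\sqrt2)^2/(2K)\}.
\end{equation}
\end{lemma}

\noindent{\sc Proof.}
By (\ref{hdef}), $\hat h(l)=\hat h(-l)=p_l+p_{l+2}+\cdots$ for $l\ge0$. So the polynomial $h_+(z)=\sum_{l\ge0}\hat h(l)z^l$ satisfies
\[
(1-z^2)h_+(z)=\hat h(0)+\hat h(1)z-z^2p(z),\qquad\hat h(0)\pm\hat h(1)=p(\pm1).
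\]
Fix $\epsilon>0$. By (\ref{outside}) and (\ref{inside}), $|p(z)|\le C|\omega(z)|^K$ for bounded $z$ with $|\omega(z)|\ge1+\epsilon$. The maximum principle gives
\[
|p(z)|\le C\max\{|\omega(z)|,1+\epsilon\}^K
\]
for all bounded $z$. With Cauchy's inequality for $p'$, this proves the first claim. The same bound holds for $h_+$: use the identity above where $|\omega|\ge1+\epsilon$, and the maximum principle elsewhere.

For $z=r\e^{\i\lambda}$ we have $|\omega|+|\omega|^{-1}=|z-1|+|z+1|$, and
\[
(|z-1|+|z+1|)^2=2(1+r^2)+2\sqrt{(1+r^2)^2-4r^2\cos^2\lambda}\le4(1+r^2)-\frac{4r^2\cos^2\lambda}{1+r^2}.
\]
Equality holds when $\cos\lambda=0$. Since $s+1/s$ is increasing and $1$-Lipschitz for $s\ge1$, it follows that $\log|\omega(\e^{t+\i\lambda})|\le\Psi(t)-c\cos^2\lambda$ for bounded $t$. Taking $\epsilon$ and $c$ small, we obtain
\[
|p(\e^{t+\i\lambda})|+|h_+(\e^{t+\i\lambda})|\le C\e^{K\Psi(t)-cK\cos^2\lambda}.
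\]
This gives (\ref{freq}), because $h(\lambda)=2\,{\rm Re}\,h_+(\e^{\i\lambda})-\hat h(0)$. Cauchy's formula on the circle $|z|=\e^t$ gives (\ref{cauchy}). For (\ref{lag}), take $t=(l-K/\sqrt2)/K$ when $0\le l\le K$, and note that $\hat h(l)=0$ for $l>K$.\qed

\noindent{\sc Proof of Lemma~\ref{l:beta}.}
Put $\tilde A=A-\theta A_0$. Its entries at lag $j\ge3$ equal $b_j/2$. We shall find a number $\mathcal E>0$, equal to $\rho^K$ when $K\le\sqrt2\,n$, such that
\begin{equation}\label{goal}
\|\tilde A\|_4^4\ge cM\mathcal E^4,\qquad\|B\|_2^2\le CM\mathcal E^2 .
\end{equation}
Let us first check that this suffices. Since $\Sigma\ge I/4$, we have $\|\tilde B\|_4\ge\|\tilde A\|_4/4$. Since $|\theta|\le\|B\|_2/\sqrt n$ and $\|B_0\|_2\le C\sqrt n$, we have $\|\tilde B\|_2\le C\|B\|_2$. Thus $\tilde B\ne0$ and $\beta\ge c/M$. If $K>\sqrt2\,n$, then $M=1$ and $\beta\le1/4$. If $K\le\sqrt2\,n$, then $|\theta|\le\|B\|\le C\rho^K$ by (\ref{freq}), so
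\[
cM\rho^{4K}\le\|\tilde B\|_4^4\le C\rho^{2K}\|\tilde B\|_2^2\le CM\rho^{4K}.
\]
This gives $v^2\asymp M\rho^{2K}$ and $\beta\asymp1/M$.

For the lower bound in (\ref{goal}) we use the standard inequality $\|\tilde A\|_4^4\ge\sum_k|\langle u_k,\tilde Av_k\rangle|^4$, valid for any orthonormal systems $(u_k)$ and $(v_k)$.

Suppose first that $K$ is bounded. As $G_1(x)$ and $G_2(x)$ do not both vanish, $p$ is not constant, so $b$ has degree at least $3$. Taking coordinate vectors along the corresponding diagonal gives $\|\tilde A\|_4^4\ge cn$. Also $\|B\|_2^2\le Cn$ and $M\asymp n$, so (\ref{goal}) holds. From now on $K$ is large.

\smallskip\noindent\emph{Coefficients of $q$.}
The two polynomials in (\ref{cd}) have opposite parity. So each coefficient $q_j$ of $q$ comes from only one of them, and
\begin{equation}\label{alt}
q_jq_{j-2}\le0,\qquad b_{j-1}-xb_j=q_j-q_{j-2}.
\end{equation}
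For $0<j<K$, define $E(j)=K^{-1/2}\e^{\ell(j)}$, where
\[
\ell(j)=\min_t\{K\Psi(t)-jt\}=\frac{K+j}2\log(K+j)-\frac{K-j}2\log(K-j)-j\log j .
\]
The minimum is attained at $t_j=\log(j/\sqrt{K^2-j^2})=-\ell'(j)$. Let $j/K$ stay in a compact subset of $(0,1)$. Then $\ell''(j)=O(1/K)$. Stirling's formula in (\ref{coef}) gives
\[
|g_{k,j}|\asymp2^j\binom{(k+j)/2}j\asymp E(j)\qquad\text{for }k\in\{K,K+1\},\ k-j\text{ even}.
\]
Consequently $|q_j|+|q_{j-1}|\ge cE(j)$.

\smallskip\noindent\emph{Test vectors.}
Let $J\le n-1$ and $w\ge2$ be integers such that $[(J-2w)/K,J/K]$ lies in a fixed compact subset of $(0,1)$. With $e_1,\dots,e_n$ the coordinate vectors, put
\[
\mathbf u=\sum_{s=0}^{w-1}\i^se_{1+s},\qquad\mathbf v=\sum_{t=0}^{w-1}\i^t(e_{J-t}-xe_{J+1-t}).
\]
Then $\|\mathbf u\|\|\mathbf v\|\le2w$, and by (\ref{alt}),
\[
\mathbf u'\tilde A\mathbf v=\frac12\sum_{s,t=0}^{w-1}\i^{s+t}(q_{J-s-t}-q_{J-s-t-2}).
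\]
The terms with $s+t$ even are real and have a common sign. The other terms are imaginary and also have a common sign. Hence the modulus of the sum is at least $c\sum_{s,t}|q_{J-s-t}|$. Now translate both vectors by multiples of $w+1$. This gives two orthogonal systems, each with $1+[(n-1-J)/(w+1)]$ members. Since $\tilde A$ is Toeplitz,
\begin{equation}\label{test}
\|\tilde A\|_4^4\ge c\max\Big\{1,\frac{n-J}{w+1}\Big\}\Big(w\min_{J-2w\le j\le J}E(j)\Big)^4 .
\end{equation}
We distinguish three cases. The large constant $\Lambda$ is fixed in the third.

\smallskip\noindent\emph{Case 1: $K\le\sqrt2\,n$.}
Take $J=\min\{[K/\sqrt2],n-1\}$ and $w=\lceil\sqrt K\rceil$. Since $\ell(K/\sqrt2)=K\log\rho$ and $\ell'(K/\sqrt2)=0$, the minimum in (\ref{test}) is at least $c\rho^K/\sqrt K$. This gives the first inequality in (\ref{goal}). For the second, use
\begin{equation}\label{frob}
\|B\|_2^2\le C\|T(h)\|_2^2\le C\sum_{l=0}^{n+1}(n+2-l)\hat h(l)^2 .
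\end{equation}
Here $n+2-l\le M\sqrt K+2+|l-K/\sqrt2|$, so (\ref{lag}) bounds the sum by $CM\rho^{2K}$.

\smallskip\noindent\emph{Case 2: $\sqrt2\,n<K\le\Lambda n$.}
Now $M=1$. Take $J=n-1$, so that $t_J$ is negative and bounded. Put
\[
W=(|t_J|+K^{-1/2})^{-1}\in[c,\sqrt K],\qquad w=\lceil W\rceil+1,\qquad\mathcal E=WE(J).
\]
For $J-2w\le j\le J$, we have $\ell(j)\ge\ell(J)-2w|t_J|-Cw^2/K\ge\ell(J)-C$. So (\ref{test}) gives $\|\tilde A\|_4\ge c\mathcal E$. Next apply (\ref{cauchy}) with $t=t_J-K^{-1/2}=-1/W$. Since $K\Psi(t)-Jt\le\ell(J)+1/2$, we get $|\hat h(l)|\le CE(J)\e^{-(J-l)/W}$. By (\ref{frob}),
\[
\|B\|_2^2\le CE(J)^2\sum_{i\ge-2}(i+3)\e^{-2i/W}\le C\mathcal E^2 .
\]

\noindent\emph{Case 3: $K>\Lambda n$.}
Again $M=1$. Let $\epsilon=|x|/2$ if $x\ne0$, and $\epsilon=1/2$ if $x=0$. By (\ref{coef}),
\[
\Big|\frac{g_{k,j}}{g_{k,j+2}}\Big|=\frac{(j+1)(j+2)}{(k-j)(k+j+2\alpha+1)} .
\]
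So we can fix $\Lambda$ such that $|q_j|\le\epsilon^2|q_{j+2}|$ for all $j\le n$.

If $x\ne0$, put $\mathcal E=|q_{n-1}|+|q_{n-2}|$ and use $p_j=-\sum_{i\le j}q_ix^{i-j-1}$. If $x=0$, put $\mathcal E=|q_n|+|q_{n-1}|$ and use $p_j=q_{j+1}$. In both cases $\mathcal E>0$, and $|p_j|+|b_j|\le C\mathcal E\epsilon^{n-j}$ for $j\le n-1$. Since $\Var(X_tX_{t+j})\le2\sigma(0)^2$,
\[
\|B\|_2=\big(\tfrac12\Var X'AX\big)^{1/2}\le\sigma(0)\sum_{j<n}(n-j)|b_j|\le C\mathcal E .
\]
By (\ref{alt}), one of $|b_{n-1}|,|b_{n-2}|,|b_{n-3}|$ is at least $c\mathcal E$. Hence $\|\tilde A\|_4\ge c\mathcal E$. This proves (\ref{goal}) in all cases.\qed

\noindent{\sc Proof of Lemma~\ref{l:odd}.}
Put $\delta=n^{-1}+\e^{-cK}$. We first show that
\begin{equation}\label{oddtr}
|\tr B|+|\tr BB_0|\le Cn\delta\rho^K,\qquad|\tr B^3|\le Cn\delta\rho^{3K}.
\end{equation}
This is trivial for bounded $K$, so let $K$ be large. Let $h_*$ be the part of the Fourier series of $h$ with $0.65K\le|l|\le0.75K$. By (\ref{lag}), $\|h-h_*\|_\infty\le C\rho^K\e^{-cK}$. With $N=[K/20]-1$, put
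\[
g_*(\lambda)=2\sin^2\lambda\int\sum_{j<N}\Big(\frac{2y\cos\lambda}{1+y^2}\Big)^j\frac{\mu(\d y)}{1+y^2}.
\]
This is a trigonometric polynomial of degree at most $K/20$. The full geometric series sums to $g$, so $|g-g_*|\le2|\cos\lambda|^N$. Use this bound where $|\cos\lambda|\le1/2$, and the decay in (\ref{freq}) elsewhere. We obtain
\[
\|hg^j-h_*g_*^j\|_\infty\le C\rho^K\e^{-cK},\qquad j=1,2 .
\]
The frequencies of $h_*g_*$ satisfy $0.6K\le|l|\le0.8K$, and no three of them sum to zero. The frequencies of $h_*g_*^2$ are nonzero. Hence
\[
\tr T(h_*g_*)=\tr T(h_*g_*)^3=\tr T(h_*g_*^2)=0 .
\]
Now (\ref{oddtr}) follows from (\ref{traces}), since the trace of a matrix of order $n+2$ is at most $n+2$ times its operator norm.

In particular $|\theta|\le C\delta\rho^K$. Since $\|B\|\le C\rho^K$ and $\|B_0\|\le C$, the bounds (\ref{oddtr}) remain true with $\tilde B$ in place of $B$. By Lemma~\ref{l:beta} and $M\le n$,
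\[
|\kappa|+|\kappa_3|\le C\delta M^{-1/2}+Cn\delta M^{-3/2}\le C(1+n\e^{-cK})M^{-3/2}.
\]
Finally, $n\le M\sqrt K+K\le2KM$. Thus $nM^{-3/2}\le(2K)^{3/2}n^{-1/2}$, and the power of $K$ is absorbed by decreasing $c$.\qed

\noindent{\sc Proof of Lemma~\ref{l:var}.}
We have $\omega(\i)=\i\rho$ and $1+\rho^{-2}=2^{3/2}/\rho$. So (\ref{outside}) and (\ref{cd}) give
\[
|p(\i)|^2\sim\frac{(1-x^2)^{2\alpha}}{4(1+x^2)}\big(\rho^2G_K^2(x)+G_{K+1}^2(x)\big)\frac{\rho^{2K+2\alpha+1}}{2^{\alpha+3/2}\pi}\asymp\rho^{2K}.
\]
Let $\lambda=\pi/2+t/\sqrt K$ with $t$ fixed. Since $|\i\rho G_K(x)-G_{K+1}(x)|\ge c$, the same formulas yield
\[
\frac{|p(\e^{\i\lambda})|^2}{|p(\i)|^2}\sim\exp\big\{2K\,{\rm Re}\big(\Psi(\i t/\sqrt K)-\Psi(0)\big)\big\}\to\exp(-2^{-3/2}t^2),
\]
where $\Psi$ is continued analytically near $0$. By (\ref{freq}) and dominated convergence,
\[
\sum_jb_j^2=\frac1\pi\int_0^\pi4\sin^2\lambda\,|p(\e^{\i\lambda})|^2\d\lambda\sim\frac{2^{11/4}|p(\i)|^2}{\sqrt{\pi K}} .
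\]
This is (\ref{bsum}).

Put $u=hg=\eta F$. By (\ref{traces}),
\[
\|B\|_2^2=\sum_k(n+2-|k|)_+\hat u(k)^2+O(\rho^{2K}).
\]
Let $e(k)=(2+||k|-K/\sqrt2|)^{1/2}$. The weight $(n+2-|k|)_+$ differs from $n-K/\sqrt2$ by at most $e(k)^2$. Also $e(k)\le e(l)+|k-l|^{1/2}$. Young's convolution inequality, (\ref{lag}) and Proposition~\ref{p:toep} give
\[
\|e\hat u\|_{\ell^2}\le\|e\hat h\|_{\ell^2}\|\hat g\|_{\ell^1}+\|\hat h\|_{\ell^1}\Big(\sum_k|k|\hat g(k)^2\Big)^{1/2}\le C\rho^K .
\]
Therefore
\[
\|B\|_2^2=\frac{n-K/\sqrt2}{2\pi}\int_{-\pi}^\pi\eta^2F^2\,\d\lambda+O(\rho^{2K}).
\]
Both $|\eta F|$ and $|\eta|$ are at most $2|h|$. By (\ref{freq}), the set $|\cos\lambda|\ge K^{-1/4}$ contributes $O(\rho^{2K}\e^{-c\sqrt K})$ to the integrals of their squares. On its complement, $F=m+o(1)$. Since $b_0=p(0)=O(\rho^{K/2})$, we conclude that
\[
\frac1{2\pi}\int_{-\pi}^\pi\eta^2F^2\,\d\lambda\sim\frac{m^2}{2\pi}\int_{-\pi}^\pi\eta^2\,\d\lambda\sim\frac{m^2}2\sum_jb_j^2 .
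\]
As $M\to\infty$, it follows that $2\|B\|_2^2\sim m^2(n-K/\sqrt2)\sum_jb_j^2\asymp M\rho^{2K}$. By Lemma~\ref{l:odd} and $n\le2KM$,
\[
\|\theta B_0\|_2^2\le C\rho^{2K}(n^{-1}+n\e^{-2cK})=o(M\rho^{2K}).
\]
Hence $v^2\sim2\|B\|_2^2$, and the lemma is proved.\qed

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Ben Hariz, S., Bui, D.-Q. and Esstafa, Y. (2026). Quantitative central limit theorem for an integrated periodogram via the fourth moment theorem. arXiv:2604.00642.

Celov, D., Leipus, R. and Philippe, A. (2010). Asymptotic normality of the mixture density estimator in a disaggregation scheme. \emph{J. Nonparametr. Stat.} 22, 425--442. Numbering follows arXiv:0802.0817.

Es-Sebaiy, K. and Alazemi, F. (2023). New Kolmogorov bounds in the CLT for random ratios and applications. arXiv:2312.01418.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1257--1272.

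Granger, C. W. J. (1980). Long memory relationships and the aggregation of dynamic models. \emph{J. Econometrics} 14, 227--238.

Gurland, J. (1948). Inversion formulae for the distribution of ratios. \emph{Ann. Math. Statist.} 19, 228--237.

Hosking, J. R. M. (1996). Asymptotic distributions of the sample mean, autocovariances, and autocorrelations of long-memory time series. \emph{J. Econometrics} 73, 261--284.

Leipus, R., Oppenheim, G., Philippe, A. and Viano, M.-C. (2006). Orthogonal series density estimation in a disaggregation scheme. \emph{J. Statist. Plann. Inference} 136, 2547--2571.

Leipus, R., Philippe, A., Puplinskait\.e, D. and Surgailis, D. (2014). Aggregation and long memory: recent developments. \emph{J. Indian Statist. Assoc.} 52. arXiv:1306.3301.

Nourdin, I. and Peccati, G. (2015). The optimal fourth moment theorem. \emph{Proc. Amer. Math. Soc.} 143, 3123--3133.

Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. \emph{Ann. Probab.} 33, 177--193.

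Oppenheim, G. and Viano, M.-C. (2004). Aggregation of random parameters Ornstein--Uhlenbeck or AR processes: some convergence results. \emph{J. Time Ser. Anal.} 25, 335--350.

Philippe, A., Puplinskait\.e, D. and Surgailis, D. (2014). Contemporaneous aggregation of triangular array of random-coefficient AR(1) processes. \emph{J. Time Ser. Anal.} 35, 16--39.

Roueff, F. and Ryd\'en, T. (2005). Nonparametric estimation of mixing densities for discrete distributions. \emph{Ann. Statist.} 33, 2066--2108.

Szeg\H o, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society, Providence.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer, New York.

Widom, H. (1976). Asymptotic behavior of block Toeplitz matrices and determinants II. \emph{Adv. Math.} 21, 1--29.

\endgroup
\end{document}
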